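# Statistical curriculum learning with ranked sources: The exact price of the strong-oracle risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a target mean in $\mathbb R^d$ from $N$ Gaussian samples, divided adaptively between the target and $T$ less noisy sources of unknown bias. Cohen, Meir and Weinberger showed that with one source a learner can nearly match the strong oracle, which knows the best model. We determine how far this result extends and how much it can be sharpened. Among scale-invariant assumptions on the biases, it extends exactly to those that rank the sources by similarity, up to a constant. For ranked sources we find the optimal ratio to the strong-oracle risk, up to universal constants. For isotropic noise the ratio is $1+M/\sqrt d+L/d$, where $M$ is the effective number of noise levels and $L$ is the logarithm of the ratio of the extreme variances. This follows from matching bounds on the budget needed for a general oracle inequality, in expectation and in probability. We also show that the sampling order has a statistical effect: a hard-to-easy curriculum can beat every easy-to-hard curriculum by a factor of order $\sqrt d$.

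## 1 Introduction

In *curriculum learning* (CL) [3], the learner decides which tasks to train on and in what order. The order, classically from easy to hard, is credited with an *optimization benefit*. The number of samples taken from each task is credited with a *statistical benefit* [15]. Appendix A reviews the related literature.

In the statistical model of Xu and Tewari [15], $N$ samples are shared between a target and $T$ sources that are less noisy but biased. A *strong oracle* knows the biases and spends the whole budget on the best model. Cohen, Meir and Weinberger [8] proved that for $T=1$ an elimination rule achieves its risk up to a logarithmic factor. For $T>1$ they turned to a *weak oracle*, which resolves the biases only at the noise level of the target.

The lower bounds of [8] either grant $N$ samples to every model or use hypotheses for which adaptivity is useless. They therefore do not measure the cost of sharing the budget, and bounds for adaptive testers are left as an open direction. We ask when the single-source theorem survives for many sources, at what price, and with which curricula.

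**Contributions**

- We determine the optimal ratio to the strong oracle when the sources are ranked by similarity, for all $d$, $T$ and noise variances (Theorem 1). For isotropic noise, the ratio is bounded if and only if $M=O(\sqrt d)$ and $L=O(d)$. The weak oracle can lose a factor exponential in $T$ on these instances.
- We show that ranking is the limit of the single-source theorem. Under any scale-invariant assumption that does not imply an approximate ranking, the ratio can be exponential in $L$ (Proposition 1).
- We give an algorithm that ties the tolerance of its tests to its remaining budget (Theorem 2). A matching lower bound, valid for all adaptive policies, shows that the costs of testing the noise levels add up (Theorem 3). In particular, binary search over the ranking cannot work.
- We determine the optimal ratio for fixed allocations (Theorem 4), and separate hard-to-easy from easy-to-hard curricula (Theorem 5).

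**Paper outline.** Section 2 sets up the problem and Section 3 states the optimal ratio. Section 4 presents the algorithm, Section 5 the lower bounds, and Section 6 some open questions. The proofs are in the appendices.

## 2 Problem setting

**The mean estimation CL problem.** Model $t\in\{0,\dots,T\}$ produces independent samples from $\mathcal N(\theta_t,\sigma_t^2\bar\Sigma)$, where $\bar\Sigma\succ0$ has trace $d$. Model $0$ is the target. At step $i\le N$, the learner chooses a model $A_i$, using the past and its own randomness, and observes a sample $Y_i$ from it. It finally outputs $\hat\theta$. The *loss* is $\|\hat\theta-\theta_0\|^2$, and the *risk* is the expected loss.

The noise parameters are known. The instance $\boldsymbol\theta=(\theta_0,\dots,\theta_T)$ is unknown and is not assumed to be bounded. We label the models so that $\sigma_0\ge\dots\ge\sigma_T>0$, and put $\sigma_{T+1}:=0$. As in [8], the budget suffices to visit every source: we assume $N\ge8T$ throughout.

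We write $\bar\theta_t(n)$ for the mean of $n$ fresh samples from model $t$, and set
$$\varphi:=\|\bar\Sigma\|_{\rm F},\qquad \lambda:=\|\bar\Sigma\|_{\rm op},\qquad \psi_y:=\varphi\sqrt y\vee\lambda y .$$
Then $\lambda\le\varphi\le\sqrt{d\lambda}\le d$. Isotropic noise has $\varphi=\sqrt d$ and $\lambda=1$. The constants $c,C>0$ and those hidden in $\asymp$ are universal.

**Ranked instances.** Let $Q_t:=\|\theta_t-\theta_0\|$. An instance is *ranked* if $Q_1\le\dots\le Q_T$, so that easier sources are less similar. Nothing is assumed about the sizes of the distances or the directions of the biases.

This also covers sources with arbitrary variances that a teacher has ordered by similarity. A source that is both farther and noisier than another can be dropped without affecting the strong oracle.

## 3 The strong oracle and its price

For a vector of distances $q$ with $q_0=0$, the strong-oracle risk is
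$$R_{\rm s.o.}(q):=\min_{0\le t\le T}\Big\{q_t^2+\frac{d\sigma_t^2}{N}\Big\}.$$
The *price* of an algorithm is the supremum, over ranked instances, of its risk divided by $R_{\rm s.o.}(Q)$. Let $K^*$ be the infimum of the price over all algorithms. Similarly, let $K^*_\delta$ be the infimum of the $K$ for which some algorithm has loss at most $KR_{\rm s.o.}(Q)$, with probability at least $1-\delta$, on every ranked instance.

Two numbers summarize the variances:
$$M:=\sum_{t=0}^{T}\Big(1-\frac{\sigma_{t+1}^2}{\sigma_t^2}\Big),\qquad L:=\log\frac{\sigma_0^2}{\sigma_T^2}.$$
A tie between consecutive variances adds nothing to $M$, and a large drop adds about one. Thus $M$ counts the noise levels, and $1\le M\le1+(T\wedge L)$.

**Theorem 1.** *For every $\delta\in(0,1/16]$,*
$$K^*\asymp1+\frac{\varphi M+\lambda L}{d},\qquad\qquad K^*_\delta\asymp1+M\cdot\frac{\varphi\sqrt{\log(1/\delta)}+\lambda\log(1/\delta)}{d}.$$
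*In particular, $K^*\asymp1+M/\sqrt d+L/d$ for isotropic noise.*

**A single source.** For $T=1$ and isotropic noise, the two prices are $1+L/d$ and $1+\log(1/\delta)/d$. These are the optimal forms of the two factors in [8, Theorem 1]. No dependence on $N$ or on a bound on the parameters is needed, and the remaining logarithms are divided by $d$. (We read the maxima in their $\delta_*$ as minima, as in their proof. The literal reading gives a constant price, which Theorem 1 excludes.)

**Loss versus risk.** The risk bounds of [8] are deduced from high-probability bounds, with $\delta$ at most a power of $\sigma_T^2/\sigma_0^2$. This route is lossy for many sources. For $d=1$ and $\sigma_t^2=4^{-t}$, such a $\delta$ forces $K^*_\delta\ge cT^2$, whereas $K^*\asymp T$.

**A ranking is necessary.** Let $\mathcal Q\subseteq[0,\infty)^T$ be closed under multiplication by positive scalars. It represents prior knowledge about the relative sizes of the distances. Let $K(\mathcal Q)$ be the infimum of the $K$ for which some algorithm has risk at most $KR_{\rm s.o.}(q)$ whenever $q\in\mathcal Q$ and $Q_t\le q_t$ for all $t$. In the next statement the variances $\sigma_t^2\le\sigma_0^2$ need not be sorted, and $L=\log(\sigma_0^2/\min_t\sigma_t^2)$.

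**Proposition 1.** *Suppose that, for some $D\ge1$ and some ordering of the sources, every $q\in\mathcal Q$ satisfies $q_s\le Dq_t$ whenever $s$ precedes $t$. Then $K(\mathcal Q)\le C(D^2+\varphi L/d)$ for all variances. If no such $D$ and ordering exist, then for every $L>0$ there are variances for which $K(\mathcal Q)\ge\lambda e^L/(16d)$.*

**Comparison with the weak oracle.** The weak-oracle learner of [8] uses the least noisy source with $Q_t^2\le\kappa d\sigma_0^2/N$, for a constant $\kappa$. Suppose that $\sigma_T<\sigma_{T-1}$, and take $Q_1=\dots=Q_{T-1}=0$ and $Q_T^2=\kappa d\sigma_0^2/N$. It then selects source $T$, so its price is at least $\kappa\sigma_0^2/\sigma_{T-1}^2$. The gap to Theorem 1 is consistent with the lower bounds of [8], whose instance classes allow the distances to be permuted.

## 4 A hard-to-easy CL algorithm and risk upper bound

**Oracle inequalities and their budget.** A *profile* is a sequence $r=(r_t)$ with $r_0\ge\dots\ge r_T>0$. It specifies the risk $r_t$ that we want if the first $t$ sources are unbiased. For any instance, ranked or not, let
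$$R_r(\boldsymbol\theta):=\min_{0\le t\le T}\Big\{\max_{s\le t}Q_s^2+r_t\Big\}.$$
Define
$$V(r):=\sum_{t=0}^T\frac{\sigma_t^2-\sigma_{t+1}^2}{r_t},\qquad h(x):=\frac{d+\lambda\log(x/r_T)}{x}.$$
We will show that the budgets needed to achieve $R_r$ in expectation and in probability are
$$N_{\rm risk}(r):=\max_t\sigma_t^2h(r_t)+\varphi V(r),\qquad N_\delta(r):=\max_t\frac{d\sigma_t^2}{r_t}+\psi_{\log(1/\delta)}V(r).$$
In each, the maximum pays for one model and the term in $V(r)$ pays for testing all the levels.

Let $c_0:=2^{13}$, and let $\lceil x\rceil_2$ be the least element of $\{1,2,4,\dots\}$ that is at least $x$. We have not optimized the constants.

---

**Algorithm 1.** Input: $N$, a profile $r$, and a reliability parameter $\ell\ge1$.

1. *Thinning.* Keep model $0$. Go through the sources in order, and keep $t$ if $r_t\le r_s/4$, where $s$ is the last model kept. Relabel the kept models as $0,\dots,T$.
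2. Set $t\leftarrow0$ and $b_0\leftarrow1$.
3. While $t<T$:
   - Set $\rho_t=r_t/b_t$, $\ \alpha_t=\psi_\ell\sigma_t^2/(Nr_t)$, $\ \overline n=b_tN/64$ and $\underline n=\alpha_t\overline n$.
   - Run *stages* of sizes $n=\lceil\underline n\rceil_2,\,2\lceil\underline n\rceil_2,\,4\lceil\underline n\rceil_2,\dots,\lceil\overline n\rceil_2$ until one passes. A stage *passes* if
   $$U:=\|\bar\theta_{t+1}(n)-\bar\theta_t(n)\|^2-\frac{d(\sigma_t^2+\sigma_{t+1}^2)}{n}\le c_0\rho_t .$$
   - Set $b_{t+1}=b_t-4\omega_t/N$, where $\omega_t$ is the number of samples just drawn in stages with $n\ge2$.
   - If no stage passed, leave the loop. Otherwise set $t\leftarrow t+1$.
4. Set $\hat t=t$ and return $\hat\theta=\bar\theta_{\hat t}(\lceil N/2\rceil)$.

---

**Description of Algorithm 1.** As in Lepski's method [13], each source is compared with a noisier model that has already been accepted. The resolution therefore improves as the algorithm moves away from the target. A test starts at the sample size needed to detect a bias, which for isotropic noise and $\ell=1$ is $\sqrt d$ times smaller than the size needed to estimate it. One passing stage suffices to advance, while stopping requires failure at every stage.

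**Pacing the budget.** The cost of the tests is random, but the budget is fixed. Running out at level $t$ would cost $r_t$, which can be exponentially larger than $R_r$. The algorithm avoids this by tracking the fraction $b_t$ of its testing budget that is left. A test may use at most half of what is left, and the tolerance $\rho_t$ is inflated by $1/b_t$ to compensate. The main step of the proof shows that $\mathbb E[1/b_t]$ stays bounded over any number of levels of small bias.

**Theorem 2.** *Let $r$ be a profile and $\boldsymbol\theta$ any instance. In both cases below, Algorithm 1 draws at most $N$ samples.*

1. *If $N\ge N_{\rm risk}(r)$ and $\ell=1$, its risk is at most $CR_r(\boldsymbol\theta)$.*
2. *If $\delta\le1/16$, $N\ge N_\delta(r)$ and $\ell=\log(1/\delta)$, its loss is at most $CR_r(\boldsymbol\theta)$ with probability at least $1-\delta$.*

The proof is in Appendix B. It applies unchanged if the models have different and unknown covariance shapes $\bar\Sigma_t$ of trace $d$, with $\varphi$ and $\lambda$ the known maxima of their norms.

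## 5 Minimax risk lower bounds

**A reduction to adaptive testing.** For $0\le t\le T$ and $u\in\mathbb R^d$, the *step instance* $\boldsymbol\theta^{t,u}$ has
$$\theta_0=\dots=\theta_t=u,\qquad\theta_{t+1}=\dots=\theta_T=0.$$
It is ranked, and $R_r(\boldsymbol\theta^{t,u})\le r_t$. The information that the learner collects about $u$ is measured by
$$I_t:=\sum_{i:\,A_i\le t}\sigma_{A_i}^{-2}.$$
Since $\sum_{t\ge s}(\sigma_t^2-\sigma_{t+1}^2)=\sigma_s^2$, every run satisfies
$$\sum_{t=0}^T(\sigma_t^2-\sigma_{t+1}^2)I_t\le N,\qquad I_t\le\frac N{\sigma_t^2}.\tag{1}$$
The zero instance is a step instance for every $t$. On it, the learner must rule out a step at each level. We lower bound every $\mathbb E I_t$ on this one instance and add the bounds using (1).

**Theorem 3.** *Let $r$ be a profile, and consider any CL algorithm.*

1. *If its risk on $\boldsymbol\theta^{t,u}$ is at most $r_t$ for all $t,u$, then $N\ge cN_{\rm risk}(r)$.*
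2. *Let $\delta\le1/16$. If its loss on $\boldsymbol\theta^{t,u}$ is below $r_t$ with probability at least $1-\delta$ for all $t,u$, then $N\ge cN_\delta(r)$.*

The proof is in Appendix C. Multiplying $r$ by a constant divides both budgets by that constant, so Theorems 2 and 3 match for every profile.

*Proof of Theorem 1.* For $r_t=Kd\sigma_t^2/N$ we have
$$N_{\rm risk}(r)=\frac NK\Big(1+\frac{\varphi M+\lambda L}d\Big),\qquad N_\delta(r)=\frac NK\Big(1+\frac{M\psi_{\log(1/\delta)}}d\Big).$$
For the upper bounds, take $K\ge1$ equal to the relevant bracket and apply Theorem 2, noting that $R_r\le KR_{\rm s.o.}$ on ranked instances. For the lower bounds, an algorithm whose ratio is less than $K$ meets the hypothesis of Theorem 3 for this profile. Hence $K$ is at least $c$ times the bracket. ∎

**Fixed allocations.** A learner that fixes its sample sizes in advance must estimate at every level. Let
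$$N_{\rm fix}(r):=\sum_{t=0}^T(\sigma_t^2-\sigma_{t+1}^2)\,h(r_t).$$

**Theorem 4.** *If $N\ge N_{\rm fix}(r)$, some fixed allocation and estimator have risk at most $CR_r(\boldsymbol\theta)$ on every instance. Conversely, a fixed-allocation algorithm that meets the hypothesis of Theorem 3(1) has $N\ge cN_{\rm fix}(r)$. Consequently, the optimal price of a fixed allocation is of order*
$$\sum_{t=0}^T\Big(1-\frac{\sigma_{t+1}^2}{\sigma_t^2}\Big)\Big(1+\frac\lambda d\log\frac{\sigma_t^2}{\sigma_T^2}\Big).$$

**The order of the curriculum.** Recall that larger indices are easier. A policy is *easy-to-hard with backlog $w$* if $A_j\le A_i+w$ whenever $i<j$. It may be fully adaptive otherwise, but it never goes back more than $w$ models. It is *hard-to-easy with backlog $w$* if $A_j\ge A_i-w$ whenever $i<j$.

**Theorem 5.** *Let $T\ge2$ and $\sigma_t^2=\gamma^{-t}\sigma_0^2$ with $\gamma\ge4$. A hard-to-easy algorithm with backlog $1$ has price at most $CK^*$. Every easy-to-hard algorithm with backlog $w$ has price at least*
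$$\frac1{384}\Big\lfloor\frac{T+1}{w+1+\lceil\log_\gamma T\rceil}\Big\rfloor .$$

An easy-to-hard learner has to estimate a source before it sees the models that would reveal the bias of that source. It can be made to waste this effort repeatedly. Theorems 4 and 5 are proved in Appendix D.

**Example 1.** For isotropic noise and $\sigma_t^2=4^{-t}\sigma_0^2$, the prices are as follows.

| Learner | Price on ranked instances |
|---|---|
| Weak-oracle learner | at least $\kappa4^{T-1}$ |
| Best fixed allocation | $\Theta(T+T^2/d)$ |
| Any easy-to-hard learner with bounded backlog | $\Omega(T/\log T)$ |
| Best CL algorithm (attained by Algorithm 1) | $\Theta(1+T/\sqrt d)$ |

If instead $\gamma=T\ge4$ and $d=T^2$, the optimal price with backlog $1$ is $\Theta(1)$ from hard to easy and $\Theta(\sqrt d)$ from easy to hard. The latter is attained by a fixed allocation, which can be run in any order.

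## 6 Future research

Our lower bounds assume a common covariance shape. With different shapes, sources can complement each other in different directions, and a stronger benchmark is called for. We have not treated budgets $N\ll T$, for which most sources must be skipped. It would also be useful to know the price of a ranking that contains a few errors, and the analogue of Theorem 1 for linear regression with fewer than $d$ samples per source.

---

**Organization of the appendix.** Appendix A discusses earlier work. Appendices B and C prove Theorems 2 and 3. Appendix D proves Theorems 4 and 5, and Appendix E proves Proposition 1.

## A Related work

The model and the strong oracle are due to Xu and Tewari [15]. The closest work is [8], discussed above.

Rankings of sources have been studied when the data sets are given. Hanneke and Kpotufe [9] showed that a ranking permits near-optimal rates in multitask classification. Chakraborty and Maity [6] define a cost of adaptation over a set of bias vectors, and $K(\mathcal Q)$ is its analogue under a sampling budget. They determine this cost for a fixed number of unranked sources of equal size, and give a Lepski-type estimator for ordered biases. Chen, Zhang and Ye [7] treat one source up to logarithmic factors. In these works the learner and the oracle see the same samples. Here the oracle concentrates the budget on one model, which is the origin of the term in $M$. The two-point construction in Proposition 1 follows [6, 8, 15].

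Agarwal, Bartlett and Duchi [1] select among nested classes under a computational budget. They split the budget evenly over a geometric grid and lose a factor equal to the size of the grid. Our thinning step is their grid. In our model, that loss is necessary for fixed allocations, and under isotropic noise adaptivity divides it by $\sqrt d$.

Blanchard, Fermanian and Marienwald [4] use the gap between testing and estimation to aggregate high-dimensional means from given samples. Two-sample tests with doubling sizes and early acceptance are used for active clustering by Thuot, Carpentier, Giraud and Verzelen [14].

The term in $L$ is an instance of the classical logarithmic cost of adaptation [5, 13]. Random-sign priors are standard in signal detection [2, 11]. Adding sample requirements under a single null instance is standard for bandits [10]. To our knowledge, the budget characterizations, the pacing analysis and the separation between the two orders are new.

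## B Proof of Theorem 2

We use two standard bounds for $Z\sim\mathcal N(0,v\bar\Sigma)$ and $y>0$. By [12, Lemma 1], for either sign,
$$\mathbb P\big[\pm(\|Z\|^2-vd)>2v\varphi\sqrt y+2v\lambda y\big]\le e^{-y}.\tag{2}$$
By Gaussian concentration for Lipschitz functions,
$$\mathbb P\big[\|Z\|>\sqrt{vd}+y\big]\le e^{-y^2/(2v\lambda)}.\tag{3}$$

### B.1 Thinning

**Lemma 1.** *Let $\mathcal K$ be the set of kept models. Restricting to $\mathcal K$ increases $R_r$ by a factor of at most $4$. Moreover,*
$$\max_t\frac{\sigma_t^2}{r_t}\le V(r),\qquad\sum_{s\in\mathcal K}\frac{\sigma_s^2}{r_s}\le\frac43V(r),\qquad\sum_{s\in\mathcal K}\sigma_s^2h(r_s)\le2N_{\rm fix}(r).$$

*Proof.* The last kept index $s\le t$ has $r_s<4r_t$, which proves the first claim. The terms of $V(r)$ with index at least $t$ add up to at least $\sigma_t^2/r_t$, which bounds the maximum.

For a nonincreasing $f\ge0$ on $[r_T,\infty)$,
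$$\sum_{s\in\mathcal K}\sigma_s^2f(r_s)=\sum_t(\sigma_t^2-\sigma_{t+1}^2)\sum_{s\in\mathcal K,\,s\le t}f(r_s)\le\sum_t(\sigma_t^2-\sigma_{t+1}^2)\sum_{i\ge0}f(4^ir_t).$$
Apply this with $f(x)=1/x$ and with $f=h$. Since $\lambda\le d$, the function $h$ is nonincreasing and $h(4^ix)\le4^{-i}(1+i\log4)h(x)$. These coefficients sum to less than $2$. ∎

For the rest of this appendix, the notation refers to the thinned problem. Thus $r_{t+1}\le r_t/4$. Since $\psi_1=\varphi$, both parts of Theorem 2 give
$$\alpha_t\le1,\qquad\sum_t\alpha_t\le\frac43,\qquad d\sigma_t^2\le Nr_t.\tag{4}$$
Let $L_t:=\log(r_t/r_T)$. Thinning does not increase $L_t$, so in part 1 we also have
$$(d+\lambda L_t)\sigma_t^2\le Nr_t.\tag{5}$$

Write $R:=R_r(\boldsymbol\theta)\ge r_T$ and $\Delta_t:=\theta_{t+1}-\theta_t$. Let $k$ be the first index with $r_k\le4R$. It is no larger than an index attaining the minimum in $R$. Therefore
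$$r_k\le4R,\qquad\max_{s\le k}Q_s^2\le R,\qquad\|\Delta_t\|^2\le4R<r_t\quad\text{for }t<k.\tag{6}$$

### B.2 A single test

**Lemma 2.** *Assume (4). Condition on the history before the test at level $t$, with $b_t\in(0,1]$.*

1. *Always $b_{t+1}\ge b_t/2$.*
2. *If $\|\Delta_t\|^2=4c_0z\rho_t$ with $z\ge1$, the test passes with probability at most $e^{-5\ell z}$. Hence $\|\Delta_t\|^2\,\mathbb P[\text{pass}]\le4c_0\rho_t$ for every $\Delta_t$.*
3. *If $\|\Delta_t\|^2\le\rho_t$, then $\mathbb E[(b_t/b_{t+1})^\ell]\le e^{2\ell\alpha_t}$.*
4. *If $\|\Delta_t\|^2\le\rho_t$, the test fails with probability at most $\alpha_te^{-6\ell}$. Under (5), this probability is also at most $2(r_T/r_t)^2$.*

*Proof.* We drop the subscript from $\Delta_t$ and $\rho_t$. In a stage of size $n$,
$$U=\|\Delta\|^2+2\langle\Delta,Z\rangle+\|Z\|^2-vd,\qquad Z\sim\mathcal N(0,v\bar\Sigma),\quad v\le2\sigma_t^2/n .$$
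For either sign, with probability at least $1-e^{-y}$,
$$\pm2\langle\Delta,Z\rangle\le2\|\Delta\|\sqrt{2v\lambda y}\le\tfrac12\|\Delta\|^2+4v\lambda y.$$
Together with (2), this gives
$$\mathbb P\big[\pm(U-\|\Delta\|^2)>\tfrac12\|\Delta\|^2+8v\psi_y\big]\le2e^{-y}.\tag{7}$$

Write the size of stage $j=0,1,\dots$ as $x_j\underline n$, so that $x_j\ge2^j$. Since $\underline n=\psi_\ell\sigma_t^2/(64\rho)$, this stage has $v\psi_\ell\le128\rho/x_j$. Also $\psi_{a\ell}\le a\psi_\ell$ for $a\ge1$. For $z\ge1$, taking $y=7\ell x_jz$ in (7) yields
$$\mathbb P\big[\pm(U-\|\Delta\|^2)>\tfrac12\|\Delta\|^2+\tfrac78c_0z\rho\big]\le2e^{-7\ell x_jz}\le e^{-6\ell x_jz}.\tag{8}$$

*Part 1.* Let $\xi:=1-b_{t+1}/b_t=\omega_t/(16\overline n)$, and let $n_*$ be the size of the last stage run. If $n_*=1$ then $\xi=0$. Otherwise $\omega_t\le4n_*$ and $n_*<2\overline n$, because $\lceil x\rceil_2<2x$ whenever $\lceil x\rceil_2\ge2$. Thus $\xi\le n_*/(4\overline n)\le1/2$.

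*Part 2.* Here $\frac12\|\Delta\|^2-\frac78c_0z\rho>c_0\rho$. By (8), some stage passes with probability at most $\sum_je^{-6\ell z2^j}\le e^{-5\ell z}$. The second claim follows from $ze^{-5z}\le1$, and is trivial if $\|\Delta\|^2<4c_0\rho$.

*Part 3.* Here $\frac32\|\Delta\|^2+\frac78c_0\rho<c_0\rho$. By (8), stage $j$ is run and fails with probability at most $e^{-6\ell x_j}$. Let $X$ be the value $x_j$ of the last failed stage, with $X=1$ if no stage fails. Then
$$\mathbb Ee^{\ell X}\le e^\ell+\sum_je^{-5\ell x_j}\le e^\ell+1\le e^{2\ell}.$$
If $n_*\ge2$ then $n_*\le2X\underline n$. So in all cases $\xi\le\alpha_tX/2$. As $\xi\le1/2$, we have $(1-\xi)^{-1}\le e^{2\xi}$. Jensen's inequality and $\alpha_t\le1$ give
$$\mathbb E(1-\xi)^{-\ell}\le\mathbb Ee^{\ell\alpha_tX}\le e^{2\ell\alpha_t}.$$

*Part 4.* The test fails only if its largest stage fails. That stage has $x_j\ge1/\alpha_t$, so the probability is at most $e^{-6\ell/\alpha_t}\le\alpha_te^{-6\ell}$.

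Under (5), the same stage has $v\le128\sigma_t^2/(b_tN)\le128\rho/(d+\lambda L_t)$. Since $\varphi^2\le d\lambda$, we have $\psi_{2L_t}\le2(d+\lambda L_t)$, and so $8v\psi_{2L_t}\le c_0\rho/4$. Now apply (7) with $y=2L_t$. ∎

### B.3 Completing the proof

**The budget.** By Lemma 2(1), every $b_t$ is positive. The stages with $n\ge2$ therefore use at most $N/4$ samples in total. Those with $n=1$ use at most $2T\le N/4$. At least $\lceil N/2\rceil$ samples remain for the final estimate.

**The tolerance.** By (6) and $\rho_t\ge r_t$, parts 3 and 4 of Lemma 2 apply at every level $t<k$ that is reached. Conditioning successively and using (4),
$$\mathbb E\big[(\rho_k/r_k)^\ell\,\mathbb 1\{\hat t\ge k\}\big]\le\exp\Big(2\ell\sum_{t<k}\alpha_t\Big)\le e^{3\ell}.\tag{9}$$
At every level, $r_{t+1}\le r_t/4$ and $b_{t+1}\ge b_t/2$. Hence
$$\rho_t\le2^{k-t}\rho_k\qquad\text{for }k\le t\le\hat t.\tag{10}$$
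By (6) and the triangle inequality,
$$Q_{\hat t}\le\sqrt R+\sum_{t=k}^{T-1}\|\Delta_t\|\,\mathbb 1\{\hat t>t\}.\tag{11}$$

**The risk ($\ell=1$).** For $t\ge k$, Lemma 2(2), (9) and (10) give
$$\mathbb E\big[\|\Delta_t\|^2\mathbb 1\{\hat t>t\}\big]\le4c_0\,\mathbb E\big[\rho_t\mathbb 1\{\hat t\ge t\}\big]\le4c_0e^32^{k-t}r_k .$$
Minkowski's inequality in (11) then gives $\mathbb EQ_{\hat t}^2\le CR$. By Lemma 2(4),
$$\mathbb Er_{\hat t}\le r_k+\sum_{t<k}r_t\cdot2(r_T/r_t)^2\le r_k+r_T\le5R.$$
The final samples are fresh, so by (4) the risk is at most $\mathbb EQ_{\hat t}^2+2\mathbb Er_{\hat t}\le CR$.

**The loss ($\ell=\log(1/\delta)$).** We exclude four events.

- The event $\hat t<k$ has probability at most $\frac43e^{-6\ell}$, by Lemma 2(4).
- The event $\{\hat t\ge k,\ \rho_k>e^6r_k\}$ has probability at most $e^{-3\ell}$, by (9) and Markov's inequality.
- A level with $\|\Delta_t\|^2\ge4c_0\rho_t$ is passed with probability at most $e^{-5\ell}$. Indeed, the first such level must be passed, and it is determined before its test starts, so Lemma 2(2) applies.
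- The event $\|\hat\theta-\theta_{\hat t}\|>5\sqrt{r_{\hat t}}$ has probability at most $e^{-3\ell}$. This follows from (3), since by (4) the final mean has $vd\le2r_{\hat t}$ and $v\lambda\ell\le2r_{\hat t}$.

These probabilities sum to at most $e^{-\ell}=\delta$. Outside the four events, (10) and (11) give $Q_{\hat t}^2\le CR$, and $\|\hat\theta-\theta_{\hat t}\|^2\le25r_k\le100R$. ∎

## C Proof of Theorem 3

We work in an eigenbasis, so that $\bar\Sigma=\mathrm{diag}(\lambda_1,\dots,\lambda_d)$. The *transcript* consists of the learner's randomness, choices and samples. We use the data-processing bound
$$D_{\rm KL}(P\|P')\ge P[G]\log\frac1{P'[G]}-\log2,\tag{12}$$
valid for every event $G$.

**Lemma 3.** *Let $\theta_0=\dots=\theta_t=u$, where $u\sim\mathcal N(\mu,\tau^2\bar\Sigma)$ is independent of the other parameters. For every algorithm and every $\iota\ge0$,*
$$\mathbb P\Big[\|\hat\theta-u\|^2\ge\frac d{2(\iota+\tau^{-2})}\Big]\ge\frac{\mathbb P[I_t\le\iota]}{12}.$$

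*Proof.* The policy contributes no factor to the likelihood that depends on $u$. So, given the transcript and the other parameters, $u$ is Gaussian with covariance $\bar\Sigma/(I_t+\tau^{-2})$. By Anderson's inequality, a ball of a given radius has the largest Gaussian mass when it is centered at the mean. Finally, for $Z\sim\mathcal N(0,\bar\Sigma)$, the Paley–Zygmund inequality gives
$$\mathbb P[\|Z\|^2\ge d/2]\ge\frac{d^2}{4(d^2+2\varphi^2)}\ge\frac1{12}.\qquad∎$$

Fix $t$, and let $P_u$ be the law of the transcript under $\boldsymbol\theta^{t,u}$. Note that $P_0$ does not depend on $t$. If $u$ is a top eigenvector of $\bar\Sigma$, the chain rule gives
$$D_{\rm KL}(P_0\|P_u)=\frac{\|u\|^2\,\mathbb E_0I_t}{2\lambda},\qquad D_{\rm KL}(P_u\|P_0)=\frac{\|u\|^2\,\mathbb E_uI_t}{2\lambda}.\tag{13}$$

**Lemma 4.** *Let $a>0$, $\delta\le1/16$ and $\ell=\log(1/\delta)$. If $P_u[\|\hat\theta-u\|^2\ge a]\le\delta$ for all $u$, then $\mathbb E_0I_t\ge\psi_\ell/(20a)$.*

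*Proof.* Since $\ell\ge4\log2$, (12) shows that $D_{\rm KL}(P\|P')\ge\ell/4$ whenever some event has $P[G]\ge1/2$ and $P'[G]\le\delta$.

First let $u$ be a top eigenvector of norm $2\sqrt a$, and let $G=\{\|\hat\theta\|^2<a\}$. By (13), $\mathbb E_0I_t\ge\lambda\ell/(8a)$.

It remains to prove that $P_0[I_t>\iota]>1/4$ for $\iota:=\varphi\sqrt\ell/(5a)$. Suppose not. Modify the algorithm so that it halts just before any draw that would make $I_t$ exceed $\iota$. Let $\tilde P_u$ be the law of the resulting transcript, and let $I\le\iota$ be its value of $I_t$.

Let $\tilde P$ be the average of $\tilde P_u$ over $u_j=\pm\epsilon\lambda_j$, with independent uniform signs and $\epsilon=2\sqrt a/\varphi$. Every such $u$ has norm $2\sqrt a$. Let $G$ now be the event that the algorithm is not halted and $\|\hat\theta\|^2<a$. Then $\tilde P_0[G]\ge3/4-\delta$ and $\tilde P[G]\le\delta$. Hence $D_{\rm KL}(\tilde P_0\|\tilde P)\ge\ell/4$.

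We now bound this divergence from above. Let $W:=\sum_{i:A_i\le t}Y_i/\sigma_{A_i}^2$, summed over the draws of the modified algorithm. Averaging the likelihood ratios over the signs gives
$$\frac{\mathrm d\tilde P}{\mathrm d\tilde P_0}=\prod_{j=1}^d\cosh(\epsilon W_j)\,e^{-\epsilon^2\lambda_jI/2}.$$
Under $\tilde P_0$, the coordinate $W_j$ is the final value of a martingale with conditionally Gaussian increments, whose conditional variances sum to $\lambda_jI$. Therefore
$$\mathbb EW_j^2=\lambda_j\mathbb EI,\qquad\mathbb E\exp(yW_j-y^2\lambda_jI/2)=1\quad\text{for all }y\in\mathbb R.$$
Let $g$ be an independent standard normal variable. By the second identity, $W_j+\sqrt{\lambda_j(\iota-I)}\,g$ has the moment generating function of $\mathcal N(0,\lambda_j\iota)$. Jensen's inequality, conditionally on the transcript, gives $\mathbb EW_j^4\le3\lambda_j^2\iota^2$.

Now use $\log\cosh x\ge x^2/2-x^4/12$, which holds for all real $x$. The quadratic terms cancel in expectation, leaving
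$$D_{\rm KL}(\tilde P_0\|\tilde P)\le\frac{\epsilon^4}{12}\sum_j\mathbb EW_j^4\le\frac{\epsilon^4\varphi^2\iota^2}4=\frac{4\ell}{25}<\frac\ell4 .$$
This is a contradiction. ∎

*Proof of Theorem 3.* Let $\iota_t$ be any deterministic upper bound on $I_t$. By (1), we may take $\iota_t=N/\sigma_t^2$.

*Part 2.* Lemma 4 and (1) give $N\ge\psi_{\log(1/\delta)}V(r)/20$. Since $1/12>\delta$, Lemma 3 forces $r_t>d/(2(\iota_t+\tau^{-2}))$. Letting $\tau\to\infty$ gives $\iota_t\ge d/(2r_t)$, that is, $N\ge d\sigma_t^2/(2r_t)$.

*Part 1.* By Markov's inequality, the hypothesis of part 2 holds for the profile $16r$ with $\delta=1/16$. Thus $N\ge\varphi V(r)/320$ and $\iota_t\ge d/(32r_t)$.

Next let $u$ be a top eigenvector of norm $4\sqrt{r_t}$, and let $G=\{\|\hat\theta\|\ge2\sqrt{r_t}\}$. Markov's inequality gives $P_u[G]\ge3/4$. The zero instance equals $\boldsymbol\theta^{T,0}$, so it also gives $P_0[G]\le r_T/(4r_t)$. By (12) and (13),
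$$\frac{8r_t\iota_t}\lambda\ge\frac34\log\frac{4r_t}{r_T}-\log2\ge\frac34\log\frac{r_t}{r_T}.$$
Averaging the two bounds on $\iota_t$ gives
$$\iota_t\ge h(r_t)/64.\tag{14}$$
Hence $N\ge\sigma_t^2h(r_t)/64$ for every $t$. ∎

## D Proofs for restricted curricula

### D.1 Proof of Theorem 4

**Lower bound.** For a fixed allocation $I_t$ is deterministic, so (14) holds with $\iota_t=I_t$. Then (1) gives $N\ge N_{\rm fix}(r)/64$.

**Upper bound.** Thin the models, and draw $\lceil\sigma_t^2h(r_t)/4\rceil$ samples from each kept model. By Lemma 1 the total is at most $N/2+T+1\le N$. We now use the notation of the thinned problem, including $k$, $R$ and (6).

The empirical mean $\tilde\theta_t$ has covariance $v_t\bar\Sigma$, where $v_t(d+\lambda L_t)\le4r_t$. Let $B_t$ be the closed ball of radius $7\sqrt{r_t}$ around $\tilde\theta_t$. Put $x_T=\tilde\theta_T$, let $x_t$ be the projection of $x_{t+1}$ onto $B_t$, and output $x_0$.

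Let $D_t$ be the distance from $\theta_0$ to $B_t$. Projections are nonexpansive, so $\|x_t-\theta_0\|\le\|x_{t+1}-\theta_0\|+D_t$. Since $x_k\in B_k$,
$$\|x_0-\theta_0\|\le7\sqrt{r_k}+\|\tilde\theta_k-\theta_k\|+Q_k+\sum_{t<k}D_t.$$

For $t<k$ we have $Q_t\le\sqrt{r_t}$, and so $D_t\le(\|\tilde\theta_t-\theta_t\|-6\sqrt{r_t})_+$. Moreover, $6\sqrt{r_t}\ge\sqrt{v_td}+2\sqrt{v_t\lambda L_t}$. By (3),
$$\mathbb P[D_t>y]\le e^{-2L_t}e^{-y^2/(2v_t\lambda)},\qquad\text{and hence}\qquad\mathbb ED_t^2\le2v_t\lambda e^{-2L_t}\le\frac{8r_T^2}{r_t}.$$
By Minkowski's inequality, the square root of the risk is at most $9\sqrt{r_k}+\sqrt R+\sqrt{8r_T}\le22\sqrt R$.

The formula for the price follows by taking $r_t=Kd\sigma_t^2/N$, as in the proof of Theorem 1. ∎

### D.2 Proof of Theorem 5

For $r_t\propto\sigma_t^2$ and $\gamma\ge4$, thinning keeps every model. Algorithm 1 is then hard-to-easy with backlog $1$, which proves the first claim.

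**The construction.** Let $g=\lceil\log_\gamma T\rceil$ and $J=\lfloor(T+1)/(w+g+1)\rfloor\le T$. We may assume $J\ge1$. Split $\{0,\dots,T\}$ into $J$ consecutive blocks of size at least $w+g+1$. Let $e_j$ be the largest index in block $j$.

Draw independent $u_1,\dots,u_J\sim\mathcal N(0,\tau^2\bar\Sigma)$ with $\tau^2=J\sigma_0^2/N$. Choose a fixed vector $H$ so long that the event $\mathcal E=\{\max_i\|u_i\|\le\|H\|/4\}$ has probability at least $47/48$. Put $\vartheta_i=iH+u_i$.

In *scenario* $j$, every model in block $i$ has parameter $\vartheta_{i\vee j}$. On $\mathcal E$, the distance $\|\vartheta_i-\vartheta_j\|$ is within $\|H\|/2$ of $(i-j)\|H\|$ for $i>j$, so the instance is ranked. Also, $R_{\rm s.o.}\le d\sigma_{e_j}^2/N$ in scenario $j$.

**Some block is undersampled.** Let $n_j$ count the samples drawn from block $j$ before any model of a block $i<j$ is chosen. Scenarios $1$ and $j$ agree on the blocks $i\ge j$, so $n_j$ has the same law in both. Since $\sum_jn_j\le N$ in scenario $1$, there is a $j$ for which $\mathbb En_j\le N/J$ in scenario $j$. Fix this scenario.

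Once a model of a block $i<j$ is chosen, that index and all later ones are at most $e_{j-1}+w\le e_j-g$. The corresponding variances are at least $\gamma^g\sigma_{e_j}^2\ge J\sigma_{e_j}^2$. Therefore
$$I_{e_j}\le\frac{n_j+N/J}{\sigma_{e_j}^2}.$$
By Markov's inequality, $I_{e_j}\le3N/(J\sigma_{e_j}^2)$ with probability at least $1/2$. Moreover, $\tau^{-2}\le N/(J\sigma_{e_j}^2)$.

By Lemma 3, the loss is at least $Jd\sigma_{e_j}^2/(8N)$ with probability at least $1/24$. This event and $\mathcal E$ occur together with probability at least $1/48$. Hence some ranked instance of scenario $j$ has risk at least $Jd\sigma_{e_j}^2/(384N)\ge JR_{\rm s.o.}/384$. ∎

## E Proof of Proposition 1

Suppose that the ordering exists. Put the target first, and keep only the sources that are less noisy than all their predecessors. For every $t$ there is a kept model $s$, no later than $t$, with $\sigma_s\le\sigma_t$. All models up to $s$ are within distance $Dq_t$ of the target. Theorem 2, applied to the kept models, bounds the risk by
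$$C\min_t\Big\{D^2q_t^2+\frac{Kd\sigma_t^2}N\Big\},\qquad K=1+\frac{\varphi M+\lambda L}d\le2+\frac{2\varphi L}d.$$
This proves the first claim.

For the second, write $s\preceq t$ if there is a finite $D$ with $q_s\le Dq_t$ for all $q\in\mathcal Q$. This relation is reflexive and transitive. If it were total, sorting by it would give an ordering as in the first claim. So there are two incomparable sources $s$ and $t$. Give them variance $e^{-L}\sigma_0^2$, and give all other models variance $\sigma_0^2$.

Let $u$ be a top eigenvector with $\|u\|^2=\lambda\sigma_0^2/N$. Consider two instances, both with $\theta_s=0$ and $\theta_t=u$. All other parameters, including $\theta_0$, equal $0$ in the first instance and $u$ in the second. The divergence between the transcripts is at most $N\|u\|^2/(2\lambda\sigma_0^2)=1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Hence, on one of the two instances, $\|\hat\theta-\theta_0\|\ge\|u\|/2$ with probability at least $1/4$, and the risk is at least $\|u\|^2/16$.

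Fix $\epsilon>0$. Since $t\not\preceq s$ and $\mathcal Q$ is scale invariant, some $q\in\mathcal Q$ has $q_t=\|u\|$ and $q_s\le\epsilon\|u\|$. The first instance satisfies $Q\le q$ coordinatewise, and
$$R_{\rm s.o.}(q)\le\epsilon^2\|u\|^2+de^{-L}\sigma_0^2/N.$$
Since $s\not\preceq t$, the same holds for the second instance with another element of $\mathcal Q$. Letting $\epsilon\to0$ gives $K(\mathcal Q)\ge\lambda e^L/(16d)$. ∎

**Remark 1.** Use these two instances with $T=2$, $(s,t)=(1,2)$ and $\sigma_2<\sigma_1$. The first is ranked, with $R_{\rm s.o.}\le d\sigma_1^2/N$. The second has weak-oracle risk $d\sigma_2^2/N$. So when $\lambda\sigma_0^2\gg d\sigma_1^2$, no algorithm can match both the weak oracle on all instances and the strong oracle on ranked ones.
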